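# Selecting and Testing Junta Distributions over an Arbitrary Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution $\mathcal D$ on $\mathcal X^n$ is a $k$-junta with respect to a reference $\mathcal U$ if $k$ coordinates account for all of the difference between them. We determine the exponential rate of the conditional-sample complexity of finding such coordinates, and of testing whether they exist, when the reference is known but otherwise arbitrary.

Let $\mathcal X$ be finite and $K=|\mathcal X|^k$. For every known reference, $\sqrt K\cdot\mathrm{poly}(\log K,\log n,1/\epsilon)$ subcube queries to a $k$-junta suffice to find $k$ coordinates that explain it up to error $\epsilon$. The same number of general conditional queries suffices to test whether a distribution is a $k$-junta. With subcube queries alone, our tester uses $\tilde O(n\log|\mathcal X|/\epsilon^4)$ additional queries. The running times are polynomial in $n^k$, $K$ and $1/\epsilon$, given the reference probabilities of subcubes.

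The factor $\sqrt K$ is optimal. Once $n$ exceeds a fixed polynomial in $k$ and $|\mathcal X|$, there is a reference for which both tasks need $\Omega(\sqrt K)$ general conditional queries.

**Keywords:** Junta distributions, Feature selection, Conditional sampling, Property testing

## 1. Introduction

When data stop following a trusted model, one would like to know which features are responsible. Aliakbarpour, Blais, and Rubinfeld (2016) formalized this question with the following notion, which we state in terms of densities.

**Definition 1** *Let $\mathcal U$ be a distribution on $\mathcal X^n$. A distribution $\mathcal D$ with $\mathrm{supp}(\mathcal D)\subseteq\mathrm{supp}(\mathcal U)$ is a* junta on $J\subseteq[n]$ with respect to $\mathcal U$ *if, on $\mathrm{supp}(\mathcal U)$, the ratio $\mathcal D(x)/\mathcal U(x)$ is a function of $x_J$. It is a* $k$-junta *if this holds for some $J$ of size at most $k$.*

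Their results concern independent samples and the uniform reference on $\{0,1\}^n$. They asked what happens for other references and alphabets, and whether conditional samples help. Chen, Jayaram, Levi, and Waingarten (2021) answered the second question for the uniform reference. We address both questions together, with no assumption on the reference beyond its being known.

Correlations change the problem. Under the uniform reference, a coordinate whose conditional marginal has moved must be relevant, so relevant coordinates can be collected one at a time. Under a correlated reference, reweighting one coordinate may move every marginal. If the reference is supported on an error-correcting code, we cannot even vary one coordinate while holding the others fixed.

A *conditional query* names a set $A\subseteq\mathcal X^n$ and receives a sample from $\mathcal D(\cdot\mid A)$, or an error symbol if $\mathcal D(A)=0$ (Chakraborty et al., 2013; Canonne et al., 2015). It is a *subcube query* if $A=A_1\times\dots\times A_n$ (Bhattacharyya and Chakraborty, 2018). Throughout, $q=|\mathcal X|\ge2$, $n\ge2$, $1\le k\le n$, $K=q^k$ and $0<\epsilon<1$. The polynomials in our bounds do not depend on $\mathcal U$.

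### 1.1. Selecting the relevant features

For $S\subseteq[n]$, let $\mathcal D^S$ be the distribution that draws $x_S$ from $\mathcal D$ and the other coordinates from $\mathcal U$ conditioned on $x_S$. Put
$$d(S)=\mathrm{d_{TV}}(\mathcal D,\mathcal D^S).$$
An *$\epsilon$-selector* is given access to a $k$-junta $\mathcal D$. With probability at least $2/3$, it outputs a set $J$ of size $k$ with $d(J)\le\epsilon$.

One can select by learning $\mathcal D$, and the cover method does this for any reference with roughly $(K+k\log n)/\epsilon^2$ samples. Learning requires $\Omega(K)$ conditional queries even for the uniform Boolean reference (Chen et al., 2021). Our main result is that selection is quadratically cheaper for every reference.

**Theorem 2** *For every known reference $\mathcal U$ on $\mathcal X^n$, there is an $\epsilon$-selector with success probability $4/5$ that makes $\sqrt K\cdot\mathrm{poly}(\log K,\log n,1/\epsilon)$ subcube queries. Given an oracle for the $\mathcal U$-probabilities of subcubes, it uses $\mathrm{poly}(n^k,K,1/\epsilon)$ arithmetic operations.*

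Aliakbarpour et al. score a candidate set by the squared norm of its marginal density. Such norms can be estimated by counting collisions (Goldreich and Ron, 2000; Batu et al., 2000). The difficulty is that a small region of high density can dominate the norm and hide everything else. This is a real obstruction: without conditioning, selection needs $\Omega(K^{2/3})$ samples for the uniform Boolean reference when $n\ge4k$ (Section 4.2). Conditioning on the right coordinates would remove the region, but we cannot afford to try all $\binom nk$ candidates.

Our algorithm conditions on a short sequence of *random* surviving candidates. Inside each resulting subcube it compares all candidates using one shared sample. A candidate that passes the comparison separates out most of the dense region, and after logarithmically many such steps the rest of the distribution becomes visible. Each round therefore either eliminates many candidates or explains a noticeable part of the difference between $\mathcal D$ and $\mathcal U$. The scheme draws on pairwise tournaments (Devroye and Lugosi, 2001) and the halving algorithm (Littlestone, 1988). Its main new ingredient is the analysis of successive conditionings in Lemma 7.

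### 1.2. Testing junta distributions

An *$\epsilon$-tester* accepts $k$-juntas and rejects distributions at distance at least $\epsilon$ from every $k$-junta, each with probability at least $2/3$. With independent samples, this takes $\Omega(2^{n/2})$ samples for the uniform Boolean reference (Aliakbarpour et al., 2016). Conditioning removes the exponential dependence on $n$ for all references.

**Theorem 3** *For every known reference $\mathcal U$ on $\mathcal X^n$, there are $\epsilon$-testers for $k$-juntas with respect to $\mathcal U$ that make*

1. *$\sqrt K\cdot\mathrm{poly}(\log K,\log n,1/\epsilon)$ conditional queries, or*
2. *$\sqrt K\cdot\mathrm{poly}(\log K,\log n,1/\epsilon)+\tilde O(n\log q/\epsilon^4)$ subcube queries.*

For the uniform Boolean reference, Chen et al. (2021) select with $\tilde O(k/\epsilon^2)\log n$ subcube queries and test with $\tilde O((k+\sqrt n)/\epsilon^2)$. No such dependence on $k$ is possible in general, even if the algorithm may use many more than $k$ coordinates.

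**Theorem 4** *There is a constant $c$ with the following property. If $k\le k'$ and $n\ge c\,qk^2k'\log q$, then for some reference on $\mathcal X^n$, each of the following tasks needs $\Omega(\sqrt K)$ conditional queries:*

1. *distinguishing $k$-juntas from distributions that are $1/100$-far from every $k'$-junta;*
2. *given a $k$-junta, finding a set $S$ with $|S|\le k'$ and $d(S)\le1/100$.*

For these $n$, the worst-case complexity over references is thus $\sqrt K$, up to factors polynomial in $\log K$, $\log n$ and $1/\epsilon$. This holds for selection in both query models and for testing with general conditional queries. It holds for testing with subcube queries when $K\ge n^2$.

The closest analogues concern Boolean functions. Beretta, Harms, and Koch (2025) show that distribution-free feature selection and junta testing from labelled examples both cost about $2^{k/2}$. Chen et al. (2018) prove an exponential lower bound for non-adaptive distribution-free junta testing. Theorem 4 also rests on a birthday argument. For the upper bounds, the main difference is that our samples carry no labels: the density ratio is unobserved and may be unbounded.

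### 1.3. Future directions

We do not determine the additive term in the second part of Theorem 3. It is nearly linear in $n$, as in the equivalence tester of Adar, Fischer, and Levi (2024), while the lower bound inherited from the uniform reference is $\tilde\Omega(\sqrt n)$. We have also made no attempt to optimize the polynomial factors. Finally, it would be interesting to characterize the references that allow selection with $\mathrm{poly}(k,\log n)$ queries.

### 1.4. Organization

Section 2 proves Theorem 2 from five lemmas, whose proofs are in Appendices A–E. Section 3 proves Theorem 3. Section 4 proves Theorem 4 and gives two short reductions concerning independent samples and running time.

## 2. Selecting the relevant features

An *$S$-cell* is a set of the form $[x]_S=\{y:y_S=x_S\}$. A *candidate* is a subset of $[n]$ of size $k$, so it has $K$ cells. Write $f=\mathcal D/\mathcal U$, and let
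$$f_S(x)=\mathcal D([x]_S)/\mathcal U([x]_S).$$
This is the density of $\mathcal D^S$, and also the conditional expectation of $f$ given $x_S$ under $\mathcal U$. With norms taken under $\mathcal U$,
$$d(S)=\tfrac12\|f-f_S\|_1=\mathrm E_{x\sim\mathcal D}\,\mathrm{d_{TV}}\big(\mathcal D(\cdot\mid[x]_S),\,\mathcal U(\cdot\mid[x]_S)\big).\tag{1}$$
Conditional expectation contracts the $L_1$ norm, so
$$d(S)\le\|f-\varphi\|_1\quad\text{for every function }\varphi\text{ of }x_S.\tag{2}$$
In particular, $d(S')\le2d(S)$ whenever $S\subseteq S'$. If $y\sim\mathcal U$ and $z\sim\mathcal U(\cdot\mid[y]_S)$, then Jensen's inequality and the triangle inequality give
$$d(S)\le\tfrac12\mathrm E|f(y)-f(z)|\le2d(S).\tag{3}$$

For the rest of this section, $\mathcal D$ is a junta on a candidate $J^*$. Set
$$\eta=\frac{\epsilon}{4000},\qquad\delta=\eta^2,\qquad T=2\lceil\log_2(K/\delta)\rceil+2,\qquad\tau=\frac{\delta}{KT},$$
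$$\Lambda=\frac{K^2}{\eta^3},\qquad R=\left\lceil\max\left\{\frac{Tk\ln n}{\eta},\ \frac{2\ln(\Lambda+1)}{\eta^2}\right\}\right\rceil.$$
Note that $2^{T-1}\ge1/\tau$.

---

**Algorithm 1** An $\epsilon$-selector

1. Find $J_0$ by Lemma 5. Let $S\leftarrow J_0$, and let $\mathcal J$ be the set of all candidates.
2. Repeat $R$ times:
   - Draw $x\sim\mathcal D$, and draw $J_1,\dots,J_T$ independently and uniformly from $\mathcal J$.
   - For $t=0,\dots,T-1$, let $C_t=[x]_{S\cup J_1\cup\dots\cup J_t}$. For each candidate $I$, let
   $$W_t^I=\{y\in C_t:\ \mathcal U([y]_I\mid C_j)\ge\tau\text{ for all }j\le t\}.$$
   Run the procedure of Lemma 6 on $C_t$ and the sets $W_t^I$, with $\xi=1/(100RT)$.
   - Delete all marked candidates from $\mathcal J$. If none remain, output any candidate and halt.
   - Let $S\leftarrow S\cup J_1\cup\dots\cup J_T$.
3. Output the candidate obtained from $S$ by Lemma 9.

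---

The analysis has five steps. The first brings the density within a bounded factor of $f_{J_0}$, however small the reference probabilities are.

**Lemma 5 (Step 1)** *With $O(k\log n/\eta^2)$ samples, one can find with probability $0.99$ a candidate $J_0$ such that*
$$\Pr_{x\sim\mathcal D}\big[f(x)>(K/\eta)^2f_{J_0}(x)\big]\le4\eta.$$

The second step compares candidates inside a subcube $C$ with $\mathcal D(C)>0$. Let $\mathcal P=\mathcal D(\cdot\mid C)$, $\mathcal Q=\mathcal U(\cdot\mid C)$ and $r=\mathcal P/\mathcal Q$. For a candidate $J$, a set $W\subseteq C$ and $y\in W$, let
$$h(y)=\frac{\mathcal P([y]_J\cap W)}{\mathcal Q([y]_J\cap W)}.$$
Call $J$ *faithful at $(C,W)$* if, with norms taken under $\mathcal Q$,
$$\|(r-h)\mathbf 1_W\|_2^2\le\delta\big(\|r\mathbf 1_W\|_2^2+1\big),\tag{4}$$
$$\mathcal P(C\setminus W)\le\mathrm E_{y\sim\mathcal P}\,\mathcal Q(C\setminus W\mid[y]_J)+\delta.\tag{5}$$

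**Lemma 6 (Step 2)** *Suppose that for each candidate $I$ we are given a set $W^I$, which is the intersection of $C$ with a union of $I$-cells that each have $\mathcal Q$-probability at least $\tau$. There is a procedure that draws $O\big(\delta^{-2}\tau^{-1/2}(k\log n+\log(1/\xi))\big)$ samples from $\mathcal P$ and marks some candidates. With probability $1-\xi$, it leaves $J^*$ unmarked and marks every candidate that is unfaithful at $(C,W^{J^*})$.*

A single faithful candidate may explain very little, since the right side of (4) can be large. The third step shows that a sequence of them explains a constant fraction of the remaining distance, up to small errors.

**Lemma 7 (Step 3)** *Fix $S$ and $J_1,\dots,J_T$, and let $S'=S\cup J_1\cup\dots\cup J_T$. Define $C_t$ and $W_t^I$ from $x\sim\mathcal D$ as in Algorithm 1. Let $\beta$ be the probability that, for some $t<T$, the candidate $J_{t+1}$ is unfaithful at $(C_t,W_t^{J^*})$. Then*
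$$d(S)\le\beta+5\,\mathrm{d_{TV}}(\mathcal D^S,\mathcal D^{S'})+13\eta.$$

The fourth step bounds how often the middle term can be large.

**Lemma 8 (Step 4)** *If $J_0$ satisfies the conclusion of Lemma 5, then every chain $J_0=S_1\subseteq\dots\subseteq S_{R+1}$ satisfies*
$$\frac1R\sum_{i=1}^R\mathrm{d_{TV}}(\mathcal D^{S_i},\mathcal D^{S_{i+1}})\le6\eta.$$

The last step reduces the number of coordinates to $k$. Its output need not be a subset of $S$.

**Lemma 9 (Step 5)** *Given $S$, one can find with probability $0.95$ a candidate $J$ with $d(J)\le4d(S)+2\eta$, using $\sqrt K\cdot\mathrm{poly}(|S|,\log K,\log n,1/\eta)$ subcube queries.*

**Proof of Theorem 2** Condition on the success of Step 1. For the analysis, whenever a call to Lemma 6 fails, replace its output by the set of unfaithful candidates. This set does not contain $J^*$. The modified run agrees with the real one with probability at least $0.99$.

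Let $S_i$ and $\mathcal J_i$ be the values of $S$ and $\mathcal J$ at the start of round $i$. Let $\phi_i$ be the fraction of $\mathcal J_i$ deleted in that round. Since $J^*$ is never deleted,
$$\sum_{i=1}^R\phi_i\le\sum_{i=1}^R\ln\frac{|\mathcal J_i|}{|\mathcal J_{i+1}|}\le k\ln n.$$

Within round $i$, the candidate $J_{t+1}$ is uniform on $\mathcal J_i$ and independent of $x,J_1,\dots,J_t$. These determine which candidates are unfaithful at stage $t$, and all of those are deleted. Hence the quantity $\beta_i$ of Lemma 7 satisfies $\mathrm E\beta_i\le T\,\mathrm E\phi_i$. Lemmas 7 and 8 now give
$$\frac1R\sum_{i=1}^R\mathrm E\,d(S_i)\le\frac{Tk\ln n}{R}+30\eta+13\eta\le44\eta.$$

The final set $S$ contains every $S_i$, so $\mathrm E\,d(S)\le88\eta$ by (2). By Markov's inequality, $d(S)\le880\eta$ with probability at least $0.9$. Lemma 9 then returns $J$ with $d(J)\le3522\eta\le\epsilon$. The total failure probability is at most $0.01+0.01+0.1+0.05<1/5$.

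There are $RT$ calls to Lemma 6, we have $\tau^{-1/2}=\sqrt{KT}/\eta$, and the final set has size at most $k(RT+1)$. This gives the query bound. Each comparison of two candidates involves at most $K^2$ subcubes, and sampling from $\mathcal U$ on a subcube takes $O(nq)$ oracle calls. This gives the bound on operations. ■

## 3. Testing junta distributions

The tester selects a candidate and then verifies it. Even when $\mathcal D$ is a junta, the selected candidate is only approximately correct, so the verifier must tolerate a small error.

For general conditional queries we use a theorem of Narayanan (2021): for a known distribution $\mathcal Q$ on any finite domain, $\tilde O(\zeta^{-4})$ conditional queries to $\mathcal P$ suffice to estimate $\mathrm{d_{TV}}(\mathcal P,\mathcal Q)$ within $\pm\zeta$ with probability $2/3$. For subcube queries we prove the following lemma in Section 3.1.

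**Lemma 10** *Let $N=n\lceil\log_2q\rceil$, and suppose $\mathrm{supp}(\mathcal D)\subseteq\mathrm{supp}(\mathcal U)$. For a constant $c_0>0$ and any given $J$, one can distinguish $d(J)\le c_0\epsilon^4/\log^2N$ from $d(J)\ge\epsilon$ with probability $0.9$, using $\tilde O(N/\epsilon^4)$ subcube queries.*

**Proof of Theorem 3** First assume $\mathrm{supp}(\mathcal D)\subseteq\mathrm{supp}(\mathcal U)$. Run Algorithm 1 with accuracy $\epsilon'=\min\{\epsilon/2,\ c_0\epsilon^4/\log^2N\}$, cutting it off at its query bound, and let $J$ be the result.

If $\mathcal D$ is a $k$-junta, then $d(J)\le\epsilon'$ with probability $4/5$. If $\mathcal D$ is $\epsilon$-far from all $k$-juntas, then $d(J)\ge\epsilon$ whatever $J$ is, because $\mathcal D^J$ is a $k$-junta.

With subcube queries, Lemma 10 separates these cases. With general queries, use (1): draw $O(\epsilon^{-2})$ cells $[x]_J$, estimate the distance on each within $\epsilon/10$ by Narayanan's algorithm with amplified confidence, and average. Either verifier errs with probability at most $0.1$, so the tester is correct with probability at least $0.7$.

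For general $\mathcal D$, draw $O(1/\epsilon)$ initial samples and run the above with $\epsilon/2$. Reject if any query ever returns a point outside $\mathrm{supp}(\mathcal U)$. Juntas are unaffected. If the mass outside the support is at least $\epsilon/2$, the initial samples detect it with high probability. Otherwise, when $\mathcal D$ is $\epsilon$-far, its restriction $\mathcal D'$ to the support is $\epsilon/2$-far. The runs on $\mathcal D$ and $\mathcal D'$ can be coupled to agree until the former rejects. ■

### 3.1. Verifying a candidate with subcube queries

Encode each symbol by $\lceil\log_2q\rceil$ bits, with the bits of $J$ first. Fixing a prefix of the $N$ bits is a subcube query. For a string $x$, let $p_i$ and $u_i$ be the probabilities that bit $i$ equals one, given the preceding bits of $x$, under $\mathcal D$ and $\mathcal D^J$ respectively. Put
$$H_i=1-\sqrt{p_iu_i}-\sqrt{(1-p_i)(1-u_i)},\qquad H=\sum_iH_i,\qquad\mu=\mathrm E_{x\sim\mathcal D}\min(1,H).$$
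On the bits of $J$ we have $H_i=0$. On the other bits, $u_i$ is known.

The next lemma is a form of the classical Hellinger-process bounds (see Jacod and Shiryaev, 2003).

**Lemma 11** $\ d(J)^2/25\le\mu\le4d(J)$.

**Proof** Let $Y_i=\sqrt{\mathcal D^J(x_{\le i})/\mathcal D(x_{\le i})}$. Under $\mathcal D$ we have $\mathrm E[Y_i\mid x_{<i}]=Y_{i-1}(1-H_i)$. So for every stopping time $\sigma\le N$,
$$1-\mathrm EY_\sigma=\mathrm E\sum_{i\le\sigma}Y_{i-1}H_i.\tag{6}$$
The left side is the squared Hellinger distance between the two laws of the stopped prefix. It lies between $d_\sigma^2/2$ and $d_\sigma$, where $d_\sigma$ is their total variation distance.

The event that some $Y_i\le1/2$ is at least four times as likely under $\mathcal D$ as under $\mathcal D^J$. Its $\mathcal D$-probability is therefore at most $4d(J)/3$. Outside this event, $H\le2\sum_iY_{i-1}H_i$. Taking $\sigma=N$ in (6) gives $\mu\le4d(J)$.

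Now let $\sigma$ be the first $i$ with $Y_i\ge2$ or $H_1+\dots+H_i\ge1$, and let $\sigma=N$ if there is none. The right side of (6) is at most $4\mu$, so $d_\sigma\le\sqrt{8\mu}$. Also, $\Pr[Y_\sigma\ge2]\le d_\sigma/3$ and $\Pr[H\ge1]\le\mu$. Hence
$$d(J)\le d_\sigma+\Pr[\sigma<N]\le\tfrac43\sqrt{8\mu}+\mu\le5\sqrt\mu.\qquad■$$

**Proof of Lemma 10** We use Levin's work-balancing method, as Adar et al. (2024) do. Let $L=\lceil\log_2N\rceil+1$, $\gamma=\epsilon^2/(100L)$ and $\theta_\ell=\gamma2^{-\ell}$.

A *trial* draws $x\sim\mathcal D$. For each $0\le\ell<L$ and each bit $i$ outside $J$, independently with probability $2^{-\ell}$, it runs a check that distinguishes $H_i\ge\theta_\ell$ from $H_i\le\theta_\ell/4$. The trial is *flagged* if some check reports the first case.

A check with error probability $\xi$ needs $O(\log(1/\xi)/\theta_\ell)$ queries. Indeed, by the Chernoff bound, this many queries learn the bit to squared Hellinger distance $\theta_\ell/25$, and the triangle inequality then separates the cases. With $\xi=1/\mathrm{poly}(N/\epsilon)$, all checks are correct with probability $0.99$, so we analyze error-free checks.

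Suppose $d(J)\ge\epsilon$. By Lemma 11, $H\ge\epsilon^2/50=2L\gamma$ with probability at least $\epsilon^2/50$. In that case, for some $\ell$, at least $2^\ell$ bits have $H_i\ge\theta_\ell$. Otherwise, sorting the $H_i$ and summing over dyadic blocks would give $H<L\gamma$. One of these bits is checked at level $\ell$ with probability at least $1-1/e$. So a trial is flagged with probability at least $\epsilon^2/100$.

In the other direction, at most $4H/\theta_\ell$ bits have $H_i>\theta_\ell/4$. Given $x$, a trial is thus flagged with probability at most $\min(1,4LH/\gamma)$. By Lemma 11, the overall probability is at most $16L\,d(J)/\gamma$. This is at most $\epsilon^2/200$ when $d(J)\le c_0\epsilon^4/\log^2N$ and $c_0$ is small.

Thus $O(\epsilon^{-2})$ trials separate the cases. Each makes $\tilde O(N/\epsilon^2)$ queries in expectation, and Markov's inequality turns the total into a worst-case bound. ■

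## 4. Lower Bounds

### 4.1. Query lower bound

**Proof of Theorem 4** Let $M=100(q^{k'}+n)$. Two random strings in $\mathcal X^n$ agree in more than $(1+\frac1{2k})n/q$ coordinates with probability at most $\exp(-n/(12qk^2))$. For large $c$, the hypothesis gives $n>24qk^2\ln M$. So there is a set $\mathcal C$ of $M$ strings in which no pair agrees that often. Let $\mathcal U$ be uniform on $\mathcal C$. Two distinct strings of $\mathcal C$ agree on a random candidate with probability at most
$$\Big(\frac{1+1/(2k)}{q}\Big)^k\le\frac2K.$$

For $\psi:\mathcal C\to\{1,2\}$, let $\mathcal D_\psi$ be proportional to $\psi$. We consider two ways of choosing $\psi$.

- **Yes:** $\psi(y)$ is a uniformly random function of $y_J$, for a uniformly random candidate $J$. Then $\mathcal D_\psi$ is a $k$-junta.
- **No:** the values of $\psi$ are independent and uniform.

Let $\pi(S)=\Pr[\psi(y)\ne\psi(z)]$, with $y$ and $z$ as in (3). Since $f=\psi/\mathrm E\psi$, inequality (3) gives $\pi(S)\le8d(S)$.

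There are at most $2^{n+q^{k'}}$ functions from $\mathcal C$ to $\{1,2\}$ that depend on at most $k'$ coordinates. In the No case, $\psi$ differs from a fixed one on less than a quarter of $\mathcal C$ with probability at most $e^{-M/8}$. So with probability $0.99$, it differs from each of them on at least a quarter of $\mathcal C$. Since $2p(1-p)\ge\min(p,1-p)$, we then have $\pi(S)\ge1/4$ whenever $|S|\le k'$. Hence $d(S)\ge1/32$ for all such $S$, and by (2), $\mathcal D_\psi$ is $1/64$-far from every $k'$-junta.

A query to $A$ can be simulated by reading values of $\psi$. Draw $y$ uniformly from $A\cap\mathcal C$, accept it with probability $\psi(y)/2$, and otherwise repeat. Thus $m$ queries need at most $200m$ reads, except with probability $0.01$.

An algorithm for the first task therefore distinguishes Yes from No with constant advantage using $200m$ reads. So does an algorithm for the second task, after $O(1)$ further reads to estimate $\pi(S)$. This value is at most $0.08$ in a successful Yes run, and at least $1/4$ in the No case.

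Finally, fix the coins of an algorithm that reads $m'$ distinct values. If the strings in a transcript have distinct restrictions to $J$, then the transcript has the same probability under Yes, given $J$, as under No. Under No, the transcript is independent of $J$. So the advantage is at most $\binom{m'}2\cdot2/K$, which forces $m'=\Omega(\sqrt K)$. ■

### 4.2. Selection without conditioning

**Proposition 12** *For the uniform reference on $\{0,1\}^n$ with $n\ge4k$, and a sufficiently small constant $\epsilon$, selection from independent samples needs $\Omega(2^{2k/3})$ samples.*

**Proof** Testing whether two unknown distributions $p_0,p_1$ on $\{0,1\}^{k-1}$ are equal or $3\epsilon$-far needs $\Omega(2^{2k/3})$ samples (Chan et al., 2014). Choose $i\in\{k,\dots,n\}$ at random. Define a $k$-junta by drawing $x_k,\dots,x_n$ uniformly and then drawing $(x_1,\dots,x_{k-1})$ from $p_{x_i}$.

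If $i\notin J$, then $\mathcal D^J$ is invariant under flipping bit $i$, so $d(J)\ge\mathrm{d_{TV}}(p_0,p_1)/2$. In the far case, the selector's output therefore contains $i$ with probability at least $2/3$. If $p_0=p_1$, the samples are independent of $i$, and this probability is at most $k/(n-k+1)\le1/3$. ■

### 4.3. Running time

For the uniform reference, subcube queries make selection possible in polynomial time (Chen et al., 2021). The same result for all references would solve the junta problem of Blum and Langley (1997).

**Proposition 13** *Suppose there is a selector for $\mathcal X=\{0,1\}$ that is given the reference as an explicit list, uses conditional queries, and runs in time polynomial in $n$, $2^k$, $1/\epsilon$ and the length of the list. Then Boolean $k$-junta functions can be learned from uniform examples in time $\mathrm{poly}(n,2^k)$.*

**Proof** Draw $O(4^kk\log n)$ examples of the target $\varphi:\{0,1\}^n\to\{0,1\}$. Let $\mathcal U$ be their empirical distribution, and let $\mathcal D$ be proportional to $(1+\varphi)\mathcal U$. Conditional queries to $\mathcal D$ can be answered from the list.

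With high probability, every cell on at most $2k$ coordinates has $\mathcal U$-mass at least $4^{-k}/2$. If $J$ omits a relevant variable, then some $J$-cell contains two such cells on which $f$ takes constant values differing by at least $1/2$. This gives $d(J)\ge4^{-k}/8$. Selection with $\epsilon=4^{-k}/10$ therefore finds all relevant variables, and the examples supply the truth table. ■

## Appendix A. Proof of Lemma 5

Let $\theta=\eta/K$. For candidates $I$ and $J$, put
$$p(I,J)=\Pr_{y\sim\mathcal D}\big[\mathcal U([y]_I)<\theta\,\mathcal U([y]_J)\big].$$
Given its $J^*$-cell $b$, the point $y$ has law $\mathcal U(\cdot\mid b)$. Each $I$-cell of $\mathcal U$-mass below $\theta\,\mathcal U(b)$ then has conditional probability below $\theta$. So $p(I,J^*)\le K\theta=\eta$ for all $I$.

Estimate every $p(I,J)$ within $\eta$ from one sample of size $O(k\log n/\eta^2)$. Let $J_0$ be the candidate $J$ that minimizes the largest estimate over $I$. Then $p(J^*,J_0)\le3\eta$. Moreover, $\mathcal D([y]_{J_0})<\theta$ with probability at most $\eta$. Outside these two events,
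$$f(y)\le\frac1{\mathcal U([y]_{J^*})}\le\frac1{\theta\,\mathcal U([y]_{J_0})}\le\frac{f_{J_0}(y)}{\theta^2}.\qquad■$$

## Appendix B. Proof of Lemma 6

Let $\kappa$ be a symmetric kernel, and let $y_1,\dots,y_s,z_1,\dots,z_s$ be independent samples from one distribution. Expanding the variance gives
$$\mathrm{Var}\Big[\frac1{s^2}\sum_{i,j}\kappa(y_i,z_j)\Big]\le\frac{\mathrm E\,\kappa^2}{s^2}+\frac2s\,\mathrm E_y\big(\mathrm E_z\kappa(y,z)\big)^2.\tag{7}$$

For a distribution $\nu$, define $e_I(\nu)=\sum_b\nu(b)^2/\mathcal Q(b)$, where $b$ ranges over the $I$-cells that make up $W^I$. Let $\kappa(y,z)=1/\mathcal Q(b)$ if $y$ and $z$ lie in the same such cell $b$, and let $\kappa(y,z)=0$ otherwise. Its mean is $e=e_I(\nu)$.

Since $\mathcal Q(b)\ge\tau$, we have $\nu(b)/\mathcal Q(b)\le\sqrt{e/\tau}$. For $s\sqrt\tau\ge1$, the bound (7) is therefore at most
$$\frac{e}{\tau s^2}+\frac{2e^{3/2}}{s\sqrt\tau}\le\frac{3(e+1)^2}{s\sqrt\tau}.$$
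Put $\alpha=\delta/4$. With $s=O(\alpha^{-2}\tau^{-1/2})$, we estimate $e$ within $\alpha(e+1)$ with probability $3/4$. Taking medians amplifies the confidence.

Define $\mathcal P_{I,J}$ as follows. Draw $y\sim\mathcal P$. If $y\in W^I$, return a sample from $\mathcal Q(\cdot\mid[y]_J\cap W^I)$, and otherwise return a dummy symbol. Since $\mathcal Q$ is known, the same samples from $\mathcal P$ can be converted into samples from each $\mathcal P_{I,J}$. By a union bound, the stated number of samples suffices to estimate all of the following:

- $A_I=e_I(\mathcal P)+1$ and $A_{I,J}=e_I(\mathcal P_{I,J})+1$, within factors $1\pm\alpha$;
- $B_{I,J}=\mathrm E_{y\sim\mathcal P}\big[\mathbf 1\{y\notin W^I\}-\mathcal Q(C\setminus W^I\mid[y]_J)\big]$, within $\pm\delta/2$.

Mark $J$ if, for some $I$, the estimates satisfy $\hat A_{I,J}<(1-2\alpha)\hat A_I$ or $\hat B_{I,J}>\delta/2$.

The ratio $r$ is constant on $J^*$-cells. So $A_{I,J^*}=A_I$ and $B_{I,J^*}=0$ for every $I$, and $J^*$ is not marked.

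Now let $J$ be unmarked, and take $I=J^*$ and $W=W^{J^*}$. Then $B_{I,J}\le\delta$, which is (5). Also $A_{I,J}\ge(1-4\alpha)A_I$. Here $A_I=\|r\mathbf 1_W\|_2^2+1$. The density of $\mathcal P_{I,J}$ on $W$ is $h$, so Jensen's inequality gives $A_{I,J}\le\|h\mathbf 1_W\|_2^2+1$. Since $h$ is a conditional expectation of $r$ on $W$,
$$\|(r-h)\mathbf 1_W\|_2^2=\|r\mathbf 1_W\|_2^2-\|h\mathbf 1_W\|_2^2\le A_I-A_{I,J}\le\delta A_I.$$
This is (4). ■

## Appendix C. Proof of Lemma 7

Fix an $S$-cell $C_0$ with $\mathcal D(C_0)>0$. Let $\mathcal P=\mathcal D(\cdot\mid C_0)$, $\mathcal Q=\mathcal U(\cdot\mid C_0)$ and $r=\mathcal P/\mathcal Q$. All norms are under $\mathcal Q$, and we ignore $\mathcal Q$-null sets.

The cells of $S\cup J_1\cup\dots\cup J_t$ inside $C_0$ form the depth-$t$ *nodes* of a tree, whose *leaves* have depth $T$. Let $C_t(y)$ be the depth-$t$ node containing $y$. Let $\Delta$ be the total variation distance between the laws of the leaf under $\mathcal P$ and $\mathcal Q$. Let $\beta_0$ be the probability of the event defining $\beta$, conditioned on $x\in C_0$. We prove
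$$\mathrm{d_{TV}}(\mathcal P,\mathcal Q)\le\beta_0+5\Delta+13\sqrt\delta.\tag{8}$$
Averaging over $C_0$ drawn from $\mathcal D$ then gives the lemma, by (1).

**The excluded set.** For $t<T$, let
$$W_t=\{y\in C_0:\ \mathcal Q([y]_{J^*}\mid C_j(y))\ge\tau\text{ for all }j\le t\}.$$
These sets decrease with $t$. The algorithm's set $W_t^{J^*}$ is $W_t\cap C_t(x)$. Put $Z=C_0\setminus W_{T-1}$. Each depth excludes $\mathcal Q$-mass at most $K\tau$, so $\mathcal Q(Z)\le TK\tau=\delta$.

**Live nodes.** Call a node $C$ of depth $t$ *live* if

- $0<\mathcal P(C)\le2\mathcal Q(C)$ and $\mathcal Q(Z\mid C)\le1/2$; and
- when $t\ge1$, its parent $C'$ is live and $J_t$ is faithful at $(C',W_{t-1}\cap C')$.

The root is live. Let $G_t$ be the union of the live nodes of depth $t$.

Let $E_1$ be the union of all nodes with $\mathcal P(C)>2\mathcal Q(C)$. It is a disjoint union of such nodes, so $\mathcal Q(E_1)\le\mathcal P(E_1)/2$. It is also a union of leaves, so $\mathcal P(E_1)-\mathcal Q(E_1)\le\Delta$. Hence $\mathcal P(E_1)\le2\Delta$.

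Similarly, the union $E_2$ of all nodes with $\mathcal Q(Z\mid C)>1/2$ has $\mathcal Q(E_2)\le2\delta$, and so $\mathcal P(E_2)\le2\delta+\Delta$. Therefore
$$\mathcal P(C_0\setminus G_T)\le\beta_0+3\Delta+2\delta.\tag{9}$$

**Decay of the squared norm.** On each live node $C$ of depth $t+1$, let $h_t$ be the constant $\mathcal P(C\cap W_t)/\mathcal Q(C\cap W_t)$. Liveness gives $h_t\le4$. Define
$$e_t=\|r\mathbf 1_{W_t\cap G_t}\|_2^2,\qquad\rho_t=\|(r-h_t)\mathbf 1_{W_t\cap G_{t+1}}\|_2^2.$$

Consider a live node $C$ of depth $t$ at which $J_{t+1}$ is faithful. Multiply (4) for this node by $\mathcal P(C)^2/\mathcal Q(C)$, which is at most $4\mathcal Q(C)$. This converts its norms into the present ones. Summing over these nodes gives
$$\rho_t\le\delta(e_t+4).$$

For $t\le T-2$, the inclusion $W_{t+1}\subseteq W_t$ and orthogonality give
$$e_{t+1}\le\rho_t+\|h_t\mathbf 1_{W_t\cap G_{t+1}}\|_2^2\le\rho_t+4\,\mathcal P(W_t\cap G_{t+1})\le\tfrac12e_t+6.$$
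Since $r$ is constant on $J^*$-cells, $e_0$ is the sum of $\mathcal P(b)^2/\mathcal Q(b)$ over the $J^*$-cells $b$ with $\mathcal Q(b)\ge\tau$. Thus $e_0\le1/\tau\le2^{T-1}$. It follows that $e_{T-1}\le13$, and hence
$$\rho_{T-1}\le17\delta.\tag{10}$$

**Mass of the excluded set.** Multiply (5) by $\mathcal P(C)$, and sum over the live nodes $C$ of depth $T-1$ at which $J_T$ is faithful. This gives
$$\mathcal P(Z\cap G_T)\le\delta+\sum_{\text{leaves }C'}\mathcal P(C')\,\mathcal Q(Z\mid C')\le\delta+\mathcal Q(Z)+\Delta\le2\delta+\Delta.\tag{11}$$

**Conclusion.** The function $\varphi=h_{T-1}\mathbf 1_{G_T}$ is constant on leaves. By (9), (10) and (11),
$$\|r-\varphi\|_1\le\mathcal P(C_0\setminus G_T)+\sqrt{\rho_{T-1}}+\mathcal P(Z\cap G_T)+4\mathcal Q(Z)\le\beta_0+4\Delta+13\sqrt\delta.$$
Let $\bar r$ be the average of $r$ on each leaf. As in (2), $\frac12\|r-\bar r\|_1\le\|r-\varphi\|_1$. Also $\frac12\|\bar r-1\|_1=\Delta$. Adding these two bounds proves (8). ■

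## Appendix D. Proof of Lemma 8

For $S\supseteq J_0$, define
$$\Phi(S)=\mathrm E_{x\sim\mathcal D}\ln\Big(\frac1\Lambda+\frac{f_{J_0}(x)}{f_S(x)}\Big).$$
We have $\Phi(J_0)=\ln(1+1/\Lambda)$ and $\Phi(S)\ge-\ln\Lambda$. So $\Phi$ drops by at most $\ln(\Lambda+1)$ along the chain.

Fix an $S_i$-cell $C$ with $\mathcal D(C)>0$. Let $P$ and $Q$ be the laws of the $S_{i+1}$-cell under $\mathcal D(\cdot\mid C)$ and $\mathcal U(\cdot\mid C)$, and let $\Delta_i(C)=\mathrm{d_{TV}}(P,Q)$. The ratio $w=f_{J_0}/f_{S_i}$ is constant on $C$. On a subcell $a$, the ratio $f_{J_0}/f_{S_{i+1}}$ equals $wQ(a)/P(a)$.

Put $\lambda=w/(w+1/\Lambda)$. By Pinsker's inequality, the change in $\Phi$ conditioned on $C$ is
$$\sum_aP(a)\ln\Big(1-\lambda+\lambda\frac{Q(a)}{P(a)}\Big)=-\mathrm{KL}\big(P\,\big\|\,(1-\lambda)P+\lambda Q\big)\le-2\lambda^2\Delta_i(C)^2.$$
We have $\lambda\ge1/2$ whenever $f_{S_i}\le\Lambda f_{J_0}$. Therefore
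$$\sum_{i=1}^R\mathrm E_{\mathcal D}\big[\Delta_i^2\,\mathbf 1\{f_{S_i}\le\Lambda f_{J_0}\}\big]\le2\ln(\Lambda+1).$$

For any $S$, we have $\Pr_{\mathcal D}[f<\eta f_S]\le\eta\,\mathrm E_{\mathcal U}f_S=\eta$. Together with Lemma 5, this gives $\Pr_{\mathcal D}[f_S>\Lambda f_{J_0}]\le5\eta$. Finally, $\mathrm E_{\mathcal D}\Delta_i=\mathrm{d_{TV}}(\mathcal D^{S_i},\mathcal D^{S_{i+1}})$. By the Cauchy–Schwarz inequality, the average of these distances is at most
$$5\eta+\sqrt{2\ln(\Lambda+1)/R}\le6\eta.\qquad■$$

## Appendix E. Proof of Lemma 9

We work with $\mathcal D^S$, whose density $g=f_S$ can be evaluated approximately. One sample from $\mathcal D$ yields one from $\mathcal D^S$.

For a candidate $J$, draw $y\sim\mathcal U$ and $z\sim\mathcal U(\cdot\mid[y]_J)$, and put
$$\Gamma(J)=\mathrm E\min\{g(y),g(z)\}=1-\tfrac12\mathrm E|g(y)-g(z)|.$$
Replacing $g$ by $f$ changes this by at most $\|f-g\|_1=2d(S)$. So by (3),
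$$1-\Gamma(J^*)\le2d(S),\qquad d(J)\le1-\Gamma(J)+2d(S).$$
It therefore suffices to estimate every $\Gamma(J)$ within $\eta$ and output the maximizer.

Under independent samples $y,z\sim\mathcal D^S$, the kernel
$$\kappa_J(y,z)=\frac{\mathbf 1\{y_J=z_J\}}{\mathcal U([y]_J)\,\max\{g(y),g(z)\}}$$
has mean $\Gamma(J)$. It satisfies $\mathrm E_z\kappa_J(y,z)\le1$. Each $J$-cell contributes at most one to $\mathrm E\kappa_J^2$, because $g(y)g(z)\le\max\{g(y),g(z)\}^2$. By (7), the variance of its empirical mean is at most $K/s^2+2/s$. Thus $O(k\log n)$ batches with $s=O(\sqrt K/\eta^2)$ give medians within $\eta/5$ of all the values $\Gamma(J)$, with probability $0.99$.

It remains to evaluate $g$ at each sampled point within a factor $e^{\pm\eta/5}$. This changes every median by at most the same factor, which keeps the total error below $\eta$.

Encode $y_S$ by $\ell=|S|\lceil\log_2q\rceil$ bits. Then $\mathcal D([y]_S)$ is a product of $\ell$ conditional probabilities. To estimate one such probability $p$, query the corresponding prefix until the next bit has agreed with that of $y$ a total of $m$ times. Divide $m$ by the number of queries made. By the Chernoff bound, $m=O((\ell/\eta)^2\log(1/\xi))$ gives an estimate within a factor $e^{\pm\eta/(5\ell)}$, except with probability $\xi$. Choose $\xi$ so that all estimates succeed with probability $0.99$.

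Given $y$, this takes $m/p$ queries in expectation. Since $y_S$ is distributed as under $\mathcal D$, and a bit has two values, $\mathrm E[1/p]\le2$. Each evaluation of $g$ thus costs at most $2\ell m$ queries in expectation. Stopping at one hundred times the resulting bound on the expected total adds failure probability at most $0.01$. ■
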